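# How Many Groups Does Feature Clustering Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a smooth, strongly convex loss with condition number $\kappa$ over vectors of $\mathbb R^d$ with few distinct coefficients. We ask how many values an algorithm needs in order to match the best vector with $Q$ values. For first-order methods with polynomially many queries, the answer has order
$$Q\,\min\{\kappa,\ \sqrt{\kappa\log(d/Q)}\}$$
when $d$ is large, $Q\ge\log^3 d$, $d\ge\kappa^2Q$ and $\kappa$ exceeds an absolute constant. The lower bound is unconditional. It is attained by the convex relaxation of Roulet, Fogel, d'Aspremont and Bach followed by one k-means gradient step, through a new rounding inequality for averages of clustered vectors. For fixed $Q\ge2$ the order is $\sqrt\kappa$ instead. Our hard losses are not quadratic. For least squares, a small-set expansion hypothesis rules out $O(Q\kappa^{1-\gamma})$ values in polynomial time, for every $\gamma>0$.

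## 1. Introduction

Forcing the coefficients of a linear predictor to share a few values groups the features and makes the model easier to read. Roulet et al. [2015] proposed two methods for this non-convex constraint, both built on one-dimensional k-means. One is projected gradient, which they analyze for a planted model under a restricted eigenvalue condition (see also [Roulet et al., 2017]). That condition asks the design to be nearly isometric on sums of three clustered vectors, although correlated features are a main reason for grouping. The other is a convex relaxation, whose rounding comes without a guarantee.

In sparse optimization, poor conditioning can be paid for with a larger model. Hard thresholding matches the best $s$-sparse vector using $O(\kappa^2s)$ coefficients [Jain et al., 2014]. Better methods use $O(\kappa s)$ [Liu and Barber, 2020; Axiotis and Sviridenko, 2022], and this exponent is optimal under a small-set expansion hypothesis [Lin et al., 2026].

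These arguments do not transfer directly to clustering. When two vectors are added, their sparsities add, but their numbers of distinct values multiply. For instance, Maurey's sampling argument [Pisier, 1981; Shalev-Shwartz et al., 2010] averages $O(\kappa)$ vectors, and so produces $Q^{O(\kappa)}$ groups. We determine the right number, for which we know of no earlier matching bounds.

First, we prove a lower bound for every method that accesses the loss through values and gradients. It covers projected gradient with any step sizes, restarts or replacement for k-means. Hiding a random direction from an oracle is classical [Nemirovski and Yudin, 1983], as is attaching a hidden spike to a ball [Brieden et al., 2001]. The new ingredient is a multiscale distribution of clustered vectors, with a norm adapted to it.

We then match the bound. The main step shows that an average of $Q$-clustered vectors is also an average of $K$-clustered vectors with much smaller variance. It follows that the relaxation of Roulet et al., suitably rounded, uses the optimal number of groups up to a constant in the range stated in the abstract.

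Finally, we treat least squares, where oracle bounds say little because $d+1$ queries reveal the loss. A reduction from the instances of Lin et al. gives a conditional lower bound there.

## 2. Learning with surplus groups

Let $\mathcal W_K$ be the set of vectors in $\mathbb R^d$ with at most $K$ distinct coefficients. A Euclidean projection $\Pi_K$ on this set is a one-dimensional k-means problem, solved exactly in $O(d^2K)$ operations by dynamic programming [Bellman, 1973].

Throughout, $f:\mathbb R^d\to\mathbb R$ is differentiable and satisfies
$$\frac\alpha2\|w-x\|^2\le f(w)-f(x)-\langle\nabla f(x),w-x\rangle\le\frac\beta2\|w-x\|^2 \tag{1}$$
for known $0<\alpha\le\beta$, and $\kappa=\beta/\alpha$. This covers squared and logistic losses with a ridge term, on any data.

For $1\le Q\le d$, let $f_Q=\min_{\mathcal W_Q}f$. We say that $\hat w$ has *accuracy* $\theta$ if
$$f(\hat w)-f_Q\le\theta\,(f(0)-f_Q).$$
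We look for an accurate $\hat w\in\mathcal W_K$ with $K$ as small as possible. A *query* at $x$ returns $f(x)$ and $\nabla f(x)$. Our bounds are expressed with
$$\ell=\log_2(4d/Q),\qquad \bar\ell=\min\{\kappa,\ell\},\qquad K_*=Q\sqrt{\kappa\bar\ell}.$$
The *variance* of a random vector $w$ is $\mathbb E\|w-\mathbb Ew\|^2$. Numerical constants are not optimized.

## 3. Lower bound for first-order methods

**Proposition 3.1.** *Let $Q\ge2$, $\kappa\ge2^{20}$ and $d\ge\kappa^2Q$. Consider a randomized algorithm with unlimited computing time that makes at most $T$ queries and returns a vector of $\mathcal W_K$.*

*(a) If $K\le2^{-23}K_*$, there is a loss satisfying (1) with $\beta/\alpha=\kappa$ on which it reaches accuracy $d^{-3}$ with probability at most*
$$2(T+1)\exp\left(-\frac{Q}{2^{18}\bar\ell}\right).$$

*(b) If $K\le2^{-12}Q\sqrt\kappa$, the same holds with probability at most $(T+1)e^{-2d/\kappa}$.*

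When $T$ is polynomial in $d$, the first probability tends to zero for $Q\ge\log^3d$, and the second does so for every $Q\ge2$. The rest of this section proves the proposition.

### 3.1. A hidden clustered vector

Let $P=\lfloor Q/2\rfloor\ge Q/3$. Take integers $L$ and $R$ with
$$1\le L\le 2^{-20}\kappa,\qquad R\ge\kappa,\qquad PR\sum_{j<L}16^j\le d, \tag{2}$$
and set
$$m=\frac1{256}\sqrt{\frac\kappa L}\ \ge4,\qquad \rho^2=\frac{PL}{2048\,m^2}=\frac{32PL^2}{\kappa}.$$

For $1\le q\le P$ and $0\le j<L$, reserve disjoint blocks $(q,j)$ of $n_j=16^jR$ coordinates. Let $\varphi_{qj}$ be supported on block $(q,j)$, with entries
$$n_j^{-1/2}(1+i/n_j),\qquad i=1,\dots,n_j.$$
Then $1\le\|\varphi_{qj}\|\le2$. Let $a$ equal $q$ on the blocks $(q,j)$ and $1$ on unused coordinates. Put $u=a+\sum_{q,j}\varphi_{qj}$.

We draw $w^*$ in two stages.

1. Choose independent uniform scales $J_1,\dots,J_P\in\{0,\dots,L-1\}$.
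2. Start from $a$. In each block $(q,j)$ with $j=J_q$, add $2Ln_j^{-1/2}$ to the $i$-th coordinate with probability $(1+i/n_j)/2$, independently.

The vector $w^*$ has at most $2P\le Q$ values, and
$$\mathbb E[w^*\mid J]=a+L\sum_q\varphi_{qJ_q},\qquad \mathbb Ew^*=u.$$
Write $\xi=w^*-u$. Since $w^*-a$ and $u-a$ are nonnegative,
$$\|\xi\|^2\le\|w^*-a\|^2+\|u-a\|^2\le8PL^2. \tag{3}$$

Let $E$ be the orthogonal projection on the span of the $\varphi_{qj}$. Define the norm
$$N(y)^2=\|y-Ey\|^2+m^{-2}\|Ey\|^2\le\|y\|^2,$$
with inner product $\langle\cdot,\cdot\rangle_N$. In this norm, all vectors with few values are far from $u$, and $\xi$ is nearly orthogonal to any fixed direction.

**Proposition 3.2.** *If $K\le PLm/4$, then $N(w-u)\ge2\rho$ for all $w\in\mathcal W_K$.*

**Proof.** Attach to block $(q,j)$ the interval $q+n_j^{-1/2}(3/4,3)$. These intervals are disjoint, so at least $PL/2$ of them contain at most $m/2$ values of $w$.

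Fix such a block, of size $n$, and write $w-a=c\varphi+r$ on it, with $\varphi=\varphi_{qj}$ and $r\perp\varphi$. Its contribution to $N(w-u)^2$ is
$$\|r\|^2+(c-1)^2\|\varphi\|^2/m^2.$$
If $|c-1|>1/4$, this is at least $1/(16m^2)$.

Otherwise the $n$ points $q+c\varphi_i$ lie in the interval, with spacing $\Delta=cn^{-3/2}$. Let $S$ consist of the endpoints of the interval and the values of $w$ inside it. Then $|S|\le m$, and $|r_i|$ is at least the distance from $q+c\varphi_i$ to $S$. At most $m(n/(4m)+1)\le n/2$ of the points are within $n\Delta/(8m)$ of $S$. Hence
$$\|r\|^2\ge\frac n2\left(\frac{n\Delta}{8m}\right)^2=\frac{c^2}{128m^2}\ge\frac1{256m^2}.$$
Summing over these blocks gives $N(w-u)^2\ge PL/(512m^2)=4\rho^2$. ∎

**Proposition 3.3.** *For every fixed $y\in\mathbb R^d$,*
$$\mathbb P\big(\langle y,\xi\rangle_N>\rho N(y)\big)\le p_0:=\mathbf 1_{L>1}\,e^{-P/(2^{16}L)}+e^{-4PR/\kappa}.$$

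**Proof.** We may assume $N(y)=1$. Then $\langle y,\xi\rangle_N=\langle s,\xi\rangle$, where $s=y-Ey+m^{-2}Ey$ satisfies $\|s\|\le1$ and $\|Es\|\le1/m$. Split $\xi=\xi'+\xi''$ with $\xi'=\mathbb E[\xi\mid J]$.

If $L=1$, then $\xi'=0$. Otherwise $\langle s,\xi'\rangle$ is the centered sum of the independent variables $L\langle Es,\varphi_{qJ_q}\rangle$. The squared lengths of their ranges sum to at most $16L^2/m^2$. Hoeffding's inequality gives
$$\mathbb P(\langle s,\xi'\rangle>\rho/2)\le e^{-\rho^2m^2/(32L^2)}=e^{-P/(2^{16}L)}.$$

Given $J$, the coordinates of $\xi''$ are independent and centered, with ranges of length at most $2L/\sqrt R$. The same inequality gives
$$\mathbb P(\langle s,\xi''\rangle>\rho/2)\le e^{-\rho^2R/(8L^2)}=e^{-4PR/\kappa}.\qquad∎$$

### 3.2. The loss

We now flatten a quadratic in the direction $\xi$, leaving it unchanged in most other directions. Let $g(s)=\max\{N(s),\langle s,\xi\rangle_N/\rho\}$ and
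$$F(y)=\max_s\Big\{\langle s,y\rangle_N-\tfrac12N(s)^2-\tfrac12g(s)^2\Big\},\qquad f(w)=F(w-u)+\frac{\|w-u\|^2}{2(\kappa-1)}.$$
For the inner product $\langle\cdot,\cdot\rangle_N$, the function $F$ is the conjugate of a 1-strongly convex function. It is therefore convex, differentiable and 1-smooth for $N$, and so also 1-smooth for $\|\cdot\|$. Thus $f$ satisfies (1) with $\alpha=1/(\kappa-1)$ and $\beta=\kappa\alpha$.

Since $\langle s,\xi\rangle_N\le\rho g(s)$, we have $F(\xi)\le\rho^2/2$. With (3), this gives
$$f_Q\le f(w^*)\le\rho^2/2+8PL^2/\kappa=3\rho^2/4. \tag{4}$$

Since $g\ge N$, we also have $0\le F(y)\le N(y)^2/4$. Taking $s=y/2$ shows that the upper bound is an equality whenever
$$\langle y,\xi\rangle_N\le\rho N(y). \tag{5}$$
At such a point the gradients agree too, because the difference of the two functions is minimal there. So whenever $y=w-u$ satisfies (5), a query at $w$ cannot distinguish $f$ from the deterministic loss
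$$f^0(w)=\frac{N(w-u)^2}4+\frac{\|w-u\|^2}{2(\kappa-1)}.$$

### 3.3. Proof of Proposition 3.1

Suppose $K\le PLm/4$. Fix the random bits of the algorithm and run it on $f^0$. Its queries and its output $\hat w$ are at most $T+1$ points that do not depend on $\xi$. By Proposition 3.3, with probability at least $1-(T+1)p_0$, they all satisfy (5) after subtracting $u$.

On this event the run on $f$ is identical, and Proposition 3.2 gives $f(\hat w)\ge\rho^2$. By (4),
$$f(\hat w)-f_Q\ge\rho^2/4\ge8/\kappa.$$
On the other hand, $f(0)-f_Q\le\|u\|^2\le dQ^2$, and $d^{-3}\cdot dQ^2\le\kappa^{-4}$. So $\hat w$ does not have accuracy $d^{-3}$. Averaging over the random bits, some fixed $\xi$ gives success probability at most $(T+1)p_0$.

For (a), take $R=\lceil\kappa\rceil$ and $L=\lceil2^{-21}\bar\ell\rceil\le\max\{1,2^{-20}\bar\ell\}$. Since $d/Q\ge\kappa^2\ge2^{40}$, both $16^L$ and $\kappa$ are at most $\sqrt{d/Q}$, so (2) holds. Moreover,
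$$PLm/4=P\sqrt{\kappa L}/1024\ge2^{-23}K_*,\qquad p_0\le2e^{-Q/(2^{18}\bar\ell)}.$$

For (b), take $L=1$ and $R=\lfloor d/P\rfloor\ge d/(2P)$. Then (2) holds, $Pm/4\ge2^{-12}Q\sqrt\kappa$ and $p_0\le e^{-2d/\kappa}$. ∎

## 4. Matching algorithms

### 4.1. Rounding averages of clustered vectors

The next inequality plays the role of Maurey's lemma for clustering.

**Proposition 4.1.** *Let $w$ be a finitely supported random vector in $\mathcal W_Q$, with mean $x$ and variance $V$. For every $K\ge4Q$, there is a random vector in $\mathcal W_K$ with mean $x$ and variance at most*
$$2^{14}\,V\,\min\left\{\frac QK,\ \frac{\ell Q^2}{K^2}\right\}.$$

The proof bounds a sorted $\ell_1$ norm, of the kind used in OSCAR [Bondell and Reich, 2008], around the values of one clustered vector. It then applies unbiased rounding with a mesh that depends on rank.

**Proof.** Assume $V>0$. Choose $a$ in the support of $w$ with $\|a-x\|^2\le V$. Then $r^2:=\mathbb E\|w-a\|^2\le2V$. Put $\tau=r/\sqrt Q$.

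*Step 1: offsets.* An *arm* is a pair $e=(b,\sigma)$, where $b$ is a value of $a$ and $\sigma=\pm1$. There are at most $2Q$ arms. Let $h_e$ be the distance from $b$ to the next value of $a$ in direction $\sigma$, or $\infty$ if there is none. For $z\in\mathbb R^d$, define
$$y^e_i(z)=\mathbf 1_{\sigma(a_i-b)\le0}\,\big(\sigma(z_i-b)\big)_+,\qquad c^e_i(z)=\min\{y_i^e(z),h_e\}.$$
The nonzero $c_i^e(z)$ are the lengths of the pieces into which the values of $a$ cut the segment from $a_i$ to $z_i$. Hence
$$\sum_ec_i^e(z)=|z_i-a_i|,\qquad y_i^e(z)\le|z_i-a_i|. \tag{6}$$

*Step 2: a convex function.* Writing $|y|_{(1)}\ge|y|_{(2)}\ge\cdots$ for sorted magnitudes, let
$$\Omega_e(y)=\sum_{n\ge1}\min\{n^{-1/2},h_e/\tau\}\,|y|_{(n)},\qquad\Omega(z)=\sum_e\Omega_e(y^e(z)).$$
Each $\Omega_e$ is a norm that is monotone in the magnitudes, and each $y_i^e$ is convex and nonnegative. So $\Omega$ is convex.

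Let $z\in\mathcal W_Q$, and let $q_e$ be the number of distinct nonzero entries of $c^e=c^e(z)$. Such an entry either equals $h_e$ or comes from a value of $z$ strictly between $b$ and $b+\sigma h_e$. Each value of $z$ is counted by at most two arms, so $\sum_eq_e\le4Q$.

An entry $v$ repeated $n$ times contributes at most $2v\sqrt n$ to $\Omega_e(c^e)$. Cauchy–Schwarz and (6) give
$$\sum_e\Omega_e(c^e)\le2\sum_e\sqrt{q_e}\,\|c^e\|\le4\sqrt Q\,\|z-a\|.$$
Next, $y_i^e>c_i^e$ only when $c_i^e=h_e$. Therefore
$$\sum_e\Omega_e(y^e-c^e)\le\frac1\tau\sum_{e,i}c_i^e\,|z_i-a_i|=\frac{\|z-a\|^2}\tau.$$
Adding these bounds and applying Jensen's inequality yields $\Omega(x)\le5r\sqrt Q$.

*Step 3: rank blocks.* Each coordinate with $x_i\ne a_i$ has exactly one arm with $0<y_i^e(x)\le h_e$. Assign it to that arm and call $y_i^e(x)$ its offset, so that $x_i=b+\sigma y_i^e(x)$.

Sort the offsets of each arm in decreasing order. For $j\ge0$, block $(e,j)$ consists of the ranks $4^j\le n<4^{j+1}$. For a nonempty block, let $t_{ej}$ be its largest offset. We claim that
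$$\sum_{e,j}2^jt_{ej}\le16\sqrt{QV}. \tag{7}$$

The terms with $2^jh_e<\tau$ sum to at most $2\tau$ per arm, and so to at most $4r\sqrt Q$ in total.

For any other term, consider the ranks $4^{j-1}<n\le4^j$. There are at least $\frac344^j$ of them, and each contributes at least $2^{-j}t_{ej}$ to $\Omega_e(y^e(x))$. These ranges of ranks are disjoint, so the remaining terms sum to at most $\frac43\Omega(x)$. The total is at most $\frac{32}3r\sqrt Q$, which proves (7).

If arm $e$ holds $n_e$ coordinates, it has at most $\log_4(1+4n_e)$ nonempty blocks. By concavity, the total number of nonempty blocks is at most $2Q\log_4(1+2d/Q)\le Q\ell$.

*Step 4: rounding.* Set
$$\mu=64\sqrt{QV}/K,\qquad s_j=2^{-j}\mu,\qquad p_{ej}=t_{ej}/s_j.$$
By (7), $\sum p_{ej}\le K/4$. Coordinates with $x_i=a_i$ are left unchanged.

In a block with $p_{ej}\ge1$, round each offset without bias to one of the two adjacent multiples of $s_j$. This creates at most $\lceil p_{ej}\rceil\le2p_{ej}$ values besides those of $a$. The block has variance at most $3\cdot4^js_j^2/4\le\mu^2$.

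The blocks with $p_{ej}<1$ are sampled. Lay intervals of lengths $p_{ej}$ end to end, and activate the blocks whose interval meets a uniformly shifted copy of $\mathbb Z$. Each is active with probability $p_{ej}$, and at most $1+\sum_{p_{ej}<1}p_{ej}$ are active.

In an active block, replace an offset $t$ by $s_j$ with probability $t/t_{ej}$, and by $0$ otherwise. In an inactive block, replace it by $0$. This rounding is unbiased and creates at most one value per active block. The block has variance at most $3\cdot4^jt_{ej}s_j=3\mu^2p_{ej}$.

The resulting vector has mean $x$, and it always has at most $Q+1+K/2\le K$ values. Its variance is at most
$$3\mu^2\sum_{e,j}\min\{p_{ej},1\}\le3\mu^2\min\{K/4,\ Q\ell\},$$
which gives the stated bound. ∎

The random vector need not be constructed. Suppose $x$ is the mean of a random $w'\in\mathcal W_K$ of variance $V'$, and let
$$\hat w(x)=\Pi_K\big(x-\nabla f(x)/\beta\big).$$
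This point minimizes the quadratic upper bound in (1) over $\mathcal W_K$. A minimum is at most an average over $w'$, so
$$f(\hat w(x))\le f(x)+\beta V'/2. \tag{8}$$
When $K\ge2^{15}K_*$, Proposition 4.1 provides $V'\le V/(2\kappa)$, and hence
$$f(\hat w(x))\le f(x)+\alpha V/4. \tag{9}$$

### 4.2. Convex relaxation

Take $f(w)=\frac1{2n}\|Xw-y\|^2+\frac\lambda2\|w\|^2$, with $\alpha=\lambda>0$ and $\beta=\lambda+\|X\|^2/n$. Let $\mathcal M$ be the set of orthogonal projections on the vectors that are constant on a partition into at most $Q$ groups. Roulet et al. [2015] minimize
$$\psi(M)=y^T\Big(I+\frac1{n\lambda}XMX^T\Big)^{-1}y$$
over the convex hull of $\mathcal M$, using the identity $\min_{\mathcal M}\psi=2nf_Q$. With surplus groups, any point of this hull can be rounded at no loss.

**Proposition 4.2.** *Let $K\ge2^{15}K_*$, $M\in\operatorname{hull}(\mathcal M)$ and $z=X^T(n\lambda I+XMX^T)^{-1}y$. Then $f(\hat w(Mz))\le\psi(M)/(2n)$. In particular,*
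$$\min_{\mathcal W_K}f\ \le\ \frac1{2n}\min_{\operatorname{hull}(\mathcal M)}\psi\ \le\ \min_{\mathcal W_Q}f.$$

**Proof.** Write $M=\mathbb EM'$ with $M'\in\mathcal M$. The vector $M'z\in\mathcal W_Q$ has mean $x=Mz$ and variance $V=z^TMz-\|x\|^2$. With $c=(n\lambda I+XMX^T)^{-1}y$, we have $y-Xx=n\lambda c$. Thus
$$f(x)+\frac\lambda2V=\frac\lambda2\,c^T(n\lambda I+XMX^T)\,c=\frac{\psi(M)}{2n},$$
and (9) concludes the proof. ∎

### 4.3. Convergence

For a general loss, the corresponding relaxation minimizes $f(x)+\alpha V/2$ over distributions on $\mathcal W_Q$ with mean $x$ and variance $V$. Its linear oracle is a k-means gradient step of length $1/\alpha$. We use conditional gradient with a constant averaging weight, in the manner of Allen-Zhu et al. [2017].

> **Algorithm 1.** Set $x_0=0$ and $\eta=1/(2\kappa)$.
>
> For $t=0,\dots,T-1$, compute
> $$w_t=\Pi_Q\big(x_t-\nabla f(x_t)/\alpha\big),\qquad x_{t+1}=(1-\eta)x_t+\eta w_t.$$
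> Return $\hat w=\Pi_K\big(x_T-\nabla f(x_T)/\beta\big)$.

**Proposition 4.3.** *For every $f$ satisfying (1), every $1\le Q\le d$ and every $K\ge2^{15}K_*$, Algorithm 1 has accuracy $(1-\frac1{2\kappa})^T$.*

**Proof.** Define distributions by $\pi_0=\delta_0$ and $\pi_{t+1}=(1-\eta)\pi_t+\eta\delta_{w_t}$. Then $\pi_t$ is supported in $\mathcal W_Q$ and has mean $x_t$. With $D_t=\|w_t-x_t\|^2$, its variance satisfies $V_0=0$ and
$$V_{t+1}=(1-\eta)V_t+\eta(1-\eta)D_t.$$

For any $w^\circ\in\mathcal W_Q$, the definition of $w_t$ and the lower bound in (1) give
$$\langle\nabla f(x_t),w_t-x_t\rangle+\frac\alpha2D_t\le f(w^\circ)-f(x_t).$$
The upper bound in (1), with $\beta\eta=\alpha/2$, then yields
$$f(x_{t+1})-f(w^\circ)\le(1-\eta)\big(f(x_t)-f(w^\circ)\big)-\frac{\alpha\eta}4D_t.$$
Adding $\alpha V_{t+1}/4$ and iterating, we get
$$f(x_T)+\frac\alpha4V_T-f(w^\circ)\le(1-\eta)^T\big(f(0)-f(w^\circ)\big). \tag{10}$$
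Take $w^\circ$ optimal in $\mathcal W_Q$ and apply (9). ∎

### 4.4. Complexity

Algorithm 1 reaches accuracy $d^{-3}$ with $O(\kappa\log d)$ queries and as many one-dimensional k-means steps. Under the assumptions of Proposition 3.1, reducing the number of groups from $2^{15}K_*$ to $2^{-23}K_*$ raises the required number of queries to $\exp(\Omega(Q/\bar\ell))$.

The dependence on $Q$ in that statement cannot be dropped, since a search that is exponential in $Q$ does use fewer groups.

**Proposition 4.4.** *Let $f$ satisfy (1), $Q\ge2$, $K\ge8Q\sqrt\kappa$ and $0<\theta<1/2$. Accuracy $2\theta$ can be reached in $\mathcal W_K$ with $(5\kappa d/\sqrt\theta)^Q\cdot O(\kappa\log(1/\theta))$ queries.*

**Proof.** Let $G=\|\nabla f(0)\|$, which we may assume positive, and let $w^*$ minimize $f$ on $\mathcal W_Q$. By (1), $\|w^*\|\le2G/\alpha$. A gradient step on the best single coordinate shows that $f(0)-f_Q\ge G^2/(2\beta d)$.

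Round the values of $w^*$ toward zero to multiples of $\delta=G\sqrt\theta/(\beta d)$, and call the result $w^\circ$. The gradient at $w^*$ is orthogonal to the vectors that are constant on its groups. Hence
$$f(w^\circ)-f_Q\le\beta d\delta^2/2\le\theta\,(f(0)-f_Q).$$

There are at most $(5\kappa d/\sqrt\theta)^Q$ candidates for the set of values of $w^\circ$. For each one, add $0$ to form a set $S$. Run Algorithm 1 for $\lceil2\kappa\ln(1/\theta)\rceil$ steps, with $\Pi_Q$ replaced by projection on $S^d$, and keep the best output. For the correct $S$, the proof of (10) is unchanged. By (8), it remains to round $x_T$ without bias into $\mathcal W_K$ with variance at most $V_T/(2\kappa)$.

Rescale a gap of $S$ to $[0,1]$. An $S$-valued variable with mean $t\in[0,1]$ has variance at least $t(1-t)$. Let $k=\lceil\sqrt{6\kappa}\rceil$, and insert the nodes $i^2/(2k^2)$ for $0\le i\le k$, together with their mirror images about $1/2$.

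By symmetry, take $t\le1/2$. Unbiased rounding to adjacent nodes has variance at most $t/(2k^2)$ in the first cell. In the cell starting at node $i\ge1$, it has variance at most $9i^2/(16k^4)\le9t/(8k^2)$. Both bounds are at most $t(1-t)/(2\kappa)$. Over all gaps, there are at most $2kQ+1\le K$ nodes. ∎

With Proposition 3.1(b), this gives the order $\sqrt\kappa$ for fixed $Q\ge2$. We do not determine the transition between fixed $Q$ and polylogarithmic $Q$.

## 5. From sparse to clustered least squares

We use the randomized exact-volume small-set expansion hypothesis [Lin et al., 2026, Hypothesis 2.1]. It concerns regular graphs on $n$ vertices with rational weights. For each $\eta\in(0,1/2)$, it asserts that there is a rational $\delta\in(0,\eta]$ for which no randomized polynomial-time algorithm distinguishes two cases with probability $2/3$. In the first, some set of exactly $\delta n$ vertices has edge expansion at most $\eta$. In the second, all such sets have expansion at least $1-\eta$.

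Under this hypothesis, Lemma 3.2, Theorem 4.1 and the parameter choice in Lemma 5.1 of Lin et al. give the following. For all $\gamma\in(0,1]$ and $C'\ge1$, there are positive rational constants $c<1$, $\delta<1/2$, $\nu$, $\Gamma$ and $\Lambda\ge C'(1+2/c)^{1-\gamma}$ for which the next promise problem is hard in the same sense. The input is a rational objective
$$\|Ax-b\|^2=F(x)+n/c,\qquad F(x)=x^THx-2\cdot\mathbf 1^Tx,\qquad cI\preceq H\preceq(2+c)I,$$
on $\mathbb R^n$, where $k=\delta n$ is an integer. The two cases are:

- **Yes:** some $k$-sparse $x$ has $F(x)\le-\nu k$.
- **No:** every $\Lambda k$-sparse $x$ has $F(x)\ge-\nu k+\Gamma k$.

Blocks of very different sizes let us encode sparsity as clustering.

**Proposition 5.1.** *Assume this hypothesis, and fix $\gamma\in(0,1]$ and $C\ge1$. No randomized algorithm running in time polynomial in the input length and $1/\varepsilon$ can do the following. Given rational $X$ of full column rank, $y$, $Q$ and $\varepsilon$, it returns with probability $2/3$ a vector $\hat w$ with at most $CQ\kappa^{1-\gamma}$ values and*
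$$\|X\hat w-y\|^2\le\min_{w\in\mathcal W_Q}\|Xw-y\|^2+\varepsilon,$$
*where $\kappa$ is the condition number of $X^TX$.*

**Proof.** Take the promise problem with $C'=2C$. Split its $n$ variables into $k$ families of size at most $J=\lceil1/\delta\rceil$. Give the $j$-th variable of each family, $0\le j<J$, its own block of $n^{8j}$ features. The dimension $d\le n^{8J+1}$ is polynomial in $n$.

Let $B\in\mathbb Q^{d\times n}$ have the normalized block indicators as columns. Let $a$ equal $5qn/c$ on the features of family $q$. With $z=w-a$, define
$$f(w)=F(B^Tz)+\|z-BB^Tz\|^2.$$
Up to the constant $n/c$, this is a rational least-squares objective with $X^TX=BHB^T+I-BB^T$. So $\kappa\le1+2/c$. Set $Q=2k$ and $\varepsilon=\Gamma k/3$. A successful run returns at most $\Lambda k$ values.

In the Yes case, $a+Bx$ has at most $2k$ values. A successful run therefore gives $f(\hat w)\le-\nu k+\Gamma k/3$.

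In the No case, we show that every $w$ with at most $\Lambda k$ values has
$$f(w)\ge-\nu k+\Gamma k-o(1). \tag{11}$$
Taking $x=0$ shows that $-\nu k+\Gamma k\le0$, so we may assume $f(w)\le0$. Since $f(w)\ge c\|z\|^2-2\sqrt n\|z\|$, we get $\|z\|\le2\sqrt n/c$. Each level set $S$ of $w$ then lies within one family, and $z$ has a constant value $z_S$ on it.

The vector $B^T\mathbf 1_S$ is supported on that family, and its $j$-th entry is at most
$$\sqrt{|S|}\,\min\left\{\frac{n^{4j}}{\sqrt{|S|}},\ \frac{\sqrt{|S|}}{n^{4j}}\right\}.$$
The minimum exceeds $n^{-2}$ for at most one $j$. In the sum $B^Tz=\sum_Sz_SB^T\mathbf 1_S$, keep only that entry of each term. This gives a $\Lambda k$-sparse vector $x'$ with
$$\|B^Tz-x'\|\le\frac{\sqrt J}{n^2}\sum_S|z_S|\sqrt{|S|}\le\frac{\sqrt{J\Lambda k}}{n^2}\|z\|=O(1/n).$$
The gradient of $F$ has norm $O(\sqrt n)$ between these two points. Hence $f(w)\ge F(B^Tz)\ge F(x')-o(1)$, which proves (11).

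For large $n$, checking the number of values and the loss of the output distinguishes the two cases. Instances with bounded $n$ are solved by enumerating supports. This contradicts the hypothesis. ∎

Algorithm 1 uses $O(\kappa Q)$ groups in every dimension. Under the hypothesis, the exponent of $\kappa$ in this dimension-free bound is therefore optimal even for the squared loss.
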